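# WHEN RESISTANCE CANNOT BE REMOVED: THE CIRCUIT COMPLEXITY OF EVIDENCE RESISTANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Part of a network resists evidence if resetting it to its evidence-free value moves the output toward the evidence-supported answer. Such parts have been interpreted as the substrate of a failure to integrate evidence. We ask whether a model that weighs evidence correctly could do without them, and at what cost. The answer depends sharply on what is reset. Every ReLU network with a monotone margin on binary inputs can be rewritten, with polynomial overhead and identical margins, so that no set of neurons resists. Removing resistance from its connections can require exponential size. For an explicit polynomial-time task, every correct network below this size has a fixed set of connections, found by two forward passes, whose patching raises evidence following from zero to $1-o(1)$ on one of two explicit benchmarks. For Boolean components we obtain a complete dichotomy over finite gate sets: removal can cost exponentially with two-input gates, but has linear overhead once three-input majority is allowed. *Resistance can therefore be forced by efficiency alone, while its appearance in particular components depends on the implementation.*

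## 1 INTRODUCTION

Language models often keep their original answer when the context supports another. Anonymous (2027) trace this behavior to attention heads and neurons using Contextual Shift Attribution (CSA), a signed score that multiplies a component's evidence-induced displacement by the gradient of the answer margin. Restoring a fixed set of negatively scored components to their evidence-free values greatly increases evidence following. They interpret this as a shared internal mechanism of resistance.

This interpretation invites a comparison with a model that has no such mechanism. Consider a model that always answers correctly and whose preference for an answer never falls when that answer receives more support. Its behavior gives no reason for any of its parts to oppose the evidence. *Can such a model always be implemented without resistance, and how much larger must it become?*

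We study this question for feed-forward computations on binary facts that evidence can revise. Our contributions are as follows:

- **Resistance on Connections.** We characterize the minimum size of a neural network with no resistant connections. The characterization yields an exponential lower bound, together with a shared patch that changes almost every answer on a benchmark. Weights, depth, and precision are unrestricted.
- **Resistance on Components.** Every ReLU network with a monotone margin has an equivalent network of polynomially larger size with no resistant components. It has another in which all resistance passes through one neuron that merely counts facts.
- **A Dichotomy over Gate Sets.** For Boolean circuits, one local property of the gates determines whether removing component resistance has linear overhead or is as costly as removing all negations.

## 2 RELATED WORK

**Opposing Components and Reference Patching.** Heads that oppose a model's prediction were studied by Wang et al. (2023) and McDougall et al. (2023). Hu et al. (2026) study persuadability under repeated assertions, and Anonymous (2027) introduce the intervention considered here. Edge patching and its continuous relaxation are standard in circuit discovery (Conmy et al., 2023; Bhaskar et al., 2024). These works examine given models, whereas we quantify over all implementations of a behavior.

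**Monotone and Hazard-Free Computation.** Forbidding negations or negative weights can cost exponentially (Tardos, 1988; Mikulincer & Reichman, 2022), even with real-valued gates (Pudlák, 1997; Haken & Cook, 1999). The closest results concern hazard-free Boolean circuits. Ikenmeyer et al. (2019) prove that hazard-free and monotone complexity agree on monotone functions. Jukna (2021) extracts the monotone circuit by fixing all negated inputs, which is the precursor of our edge patch. Our lower bounds extend this connection to real-valued networks with signed weights, and to Boolean circuits in which only whole gates can be patched. Component resistance also behaves differently from hazards: hazard-free complexity is essentially independent of the gate set, while we find an exponential dependence.

**Borrowed Techniques.** Our constructions use two-rail logic and the slice method of Berkowitz (1982). The idea of concentrating cancellation in one subtraction appears in Valiant (1980), and in decompositions of ReLU networks into monotone parts (Zimmermann & Loho, 2026). Lemma B.1 is a distributional form of a known lower bound, proved by the method of Haken & Cook (1999); see also Jukna (1999).

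## 3 STRUCTURAL CHARACTERIZATION OF EVIDENCE RESISTANCE

In this section, we define resistance through the exact effect of patching. We then characterize its removal from edges and from components. Proofs appear in Appendix A.

### 3.1 Evidence, Patches, and Resistance

A state $z\in\{0,1\}^n$ records which of $n$ facts favor the answer $+$ over the answer $-$. A *network* is a directed acyclic graph with input nodes $z_i$, in which each other node $c$ computes a scalar $v_c$ from its incoming edges. Its *size* is its number of edges. One node outputs the margin $\phi(z)$, and the answer is $+$ exactly when $\phi(z)>0$. In a *neural network*,

$$v_c=\sigma_c\Big(b_c+\sum_j w_{cj}v_j\Big), \tag{1}$$

where each $\sigma_c$ is nondecreasing and the output unit is affine. Edges may skip layers, as in a residual stream.

An *instance* $(x,y)$ consists of an evidence-free state $x$ and the state $y$ after evidence has revised some facts, all in one direction. It is *upward* if $x\le y$ coordinatewise, in which case the evidence supports $+$. It is *downward* if $x\ge y$, in which case the evidence supports $-$.

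A patch modifies the run on $y$ using the reference values $v_c(x)$, and all downstream values are recomputed.

- A *component patch* overwrites each selected node $c$ with $v_c(x)$. Input nodes may be selected, since they represent the components that supply the facts.
- An *edge patch* makes each selected edge $j\to c$ carry $v_j(x)$.
- A *partial edge patch* makes each edge $j\to c$ carry a chosen convex combination of $v_j(x)$ and the current value of $j$.

Write $\phi_S(y;x)$ for the margin under a patch $S$.

**Definition 3.1 (Resistance).** The *gain* of $S$ is

$$B_S(y;x)=\pm\big(\phi_S(y;x)-\phi(y)\big), \tag{2}$$

with the plus sign on upward instances and the minus sign on downward instances. A patch is *resistant* if it has positive gain on some instance. A network is *component-resistance-free* or *edge-resistance-free* if no patch of the corresponding type is resistant.

Patching all inputs, or all edges leaving them, returns $\phi(x)$. Either form of resistance-freeness therefore requires a *monotone* margin, meaning that $x\le y$ implies $\phi(x)\le\phi(y)$.

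### 3.2 Resistance on Edges

Call a neural network *balanced* if its nodes can be given signs $\epsilon_c\in\{\pm1\}$, positive at the inputs and output, such that $\epsilon_cw_{cj}\epsilon_j\ge0$ on every edge.

For an arbitrary neural network with $\phi(\mathbf0)\le\phi(\mathbf1)$, two forward passes determine candidate signs and the edges that violate them:

$$\epsilon_c=\begin{cases}+1,&v_c(\mathbf1)\ge v_c(\mathbf0),\\-1,&\text{otherwise},\end{cases}\qquad S^-=\{j\to c:\epsilon_cw_{cj}\epsilon_j<0\}. \tag{3}$$

**Theorem 3.2 (Edge rigidity).** *For every such network and every state $y$,*

$$B_{S^-}(y;\mathbf0)+B_{S^-}(y;\mathbf1)\ge0. \tag{4}$$

*If the network is edge-resistance-free, deleting $S^-$ and adjusting biases gives a balanced network with the same margins. Conversely, every balanced network is edge-resistance-free. Thus, for any margin and any permitted set of nondecreasing activations, the two classes have the same minimum size.*

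Equation 4 concerns the full joint patch and needs no smoothness or curvature bound. It shows that the edges in $S^-$ are collectively either redundant or resistant.

### 3.3 Resistance on Components

A component patch changes all outgoing edges of a node together. This restriction leaves enough freedom to remove resistance efficiently.

Along a chain of states $z^{(0)}\le\dots\le z^{(N)}$, the CSA score of Anonymous (2027) is

$$\mathcal A_c=\sum_{t=1}^N\frac{\partial\phi}{\partial v_c}(z^{(t-1)})\,\big(v_c(z^{(t)})-v_c(z^{(t-1)})\big). \tag{5}$$

For a decreasing chain, replace $\phi$ by $-\phi$. At a ReLU kink, any derivative in $[0,1]$ may be used.

**Theorem 3.3 (Removal and concentration).** *Suppose a network with $h$ hidden ReLU units has a monotone margin $\phi$ on $\{0,1\}^n$.*

*(i) There is a component-resistance-free ReLU network with the same margins, at most $(n+1)(2h+2)$ hidden units, and at most two additional layers. Every hidden unit has nonnegative CSA along every increasing or decreasing chain.*

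*(ii) With one further unit, there is a network with the same margins in which every resistant component set contains that unit. If $\phi(\mathbf0)\le0<\phi(\mathbf1)$, patching that unit alone produces the evidence-supported answer on every instance with $x\ne y$.*

The same behavior thus admits an implementation with no resistant components and another with a single resistant neuron shared by all instances.

To identify which operations permit removal, we turn to Boolean circuits. A *basis* is a finite set of Boolean functions containing binary AND. Gates may negate their arguments and output, repeat arguments, and fix arguments to constants. The margin is the output bit.

Call a Boolean function *zigzag* if its values along some shortest path in the cube contain the subsequence $0,1,0,1$. No two-input function is zigzag. Three-input majority is zigzag along $100,110,010,011$.

**Theorem 3.4 (Gate dichotomy).** *Fix a basis, and let $f$ be a nonconstant monotone function with a circuit of size $s$.*

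*(i) If no basis function is zigzag, the minimum size of a component-resistance-free circuit for $f$ equals its monotone AND/OR circuit size up to constant factors.*

*(ii) If some basis function is zigzag, $f$ has a component-resistance-free circuit of size $O(s+n)$.*

*The constants depend only on the basis.*

The patch used for part (i) is

$$S^0=\{c:v_c(\mathbf0)=v_c(\mathbf1)\}. \tag{6}$$

These are precisely the gates with zero displacement between the two extreme states.

## 4 FORCED EVIDENCE FOLLOWING

We next show that unavoidable resistance can affect almost every instance of a benchmark. Proofs appear in Appendix B.

### 4.1 Task and Benchmarks

**Task.** For an integer $r\ge4$, set

$$k=r^3+1,\qquad m=8rk,\qquad n=\binom m2=\Theta(r^8).$$

States are graphs on $m$ vertices. We use one external result: there is a monotone Boolean function $f_r$, computable in time polynomial in $m$, that equals $1$ on graphs containing a $k$-clique and $0$ on $(k-1)$-colorable graphs (Tardos, 1988). A network is *correct* if $\phi(z)>0$ exactly when $f_r(z)=1$. Correct ReLU networks of polynomial size exist, because AND is $\operatorname{ReLU}(a+b-1)$ and negation is affine.

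**Benchmarks.** Let $X$ consist of a clique on a uniformly random set of $k$ vertices. Let $Y$ join all pairs of different colors under a uniformly random coloring $[m]\to[k-1]$. The *upward benchmark* is $(\mathbf0,Y)$, and the *downward benchmark* is $(\mathbf1,X)$.

The *evidence-following rate* is the probability of giving the evidence-supported answer. On both benchmarks, the evidence is insufficient to change the correct answer. Every correct network therefore has rate zero before patching.

### 4.2 Evidence Following under Reference Patching

**Theorem 4.1 (Efficiency forces resistance).** *In each of the following cases, patching raises the evidence-following rate of a correct network to at least $1-1/r$ on at least one benchmark.*

*(i) The network is a neural network of size at most $2^r/(2r)$. The patch is the fixed edge set $S^-$.*

*(ii) The network is a Boolean circuit over a basis with no zigzag function, of size at most $\gamma2^r/r$, where $\gamma>0$ depends only on the basis. The patch is the fixed component set $S^0$.*

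*(iii) The network consists of arbitrary continuous scalar operations with at most two arguments and has size at most $2^r/(2r)$. The patch is a partial edge patch that may depend on the instance.*

Part (iii) includes the scalar computation graph of a Transformer with softmax, rotary embeddings, RMSNorm, and gated feed-forward blocks. Here the prompt has $n$ slots, each holding one of two tokens, and evidence replaces tokens in these slots.

The patch in part (i) becomes a component patch after a simple rewriting. Duplicate each hidden unit, and copy each input with a relay unit. Route outgoing edges in $S^-$ through the copies and all other edges through the originals. No activation changes, and patching the copies has exactly the effect of patching $S^-$.

### 4.3 Ablation of the Hypotheses

Three qualifications in Theorem 4.1 are necessary: it guarantees only one direction, the network sees only the current state, and general operations require partial patches.

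**Proposition 4.2 (Sharpness).** *Let $f$ be a nonconstant monotone function with a Boolean circuit of size $s$. There are networks of size $O(s+n)$ and margin $f$ of each of the following kinds.*

*(i) A neural network in which no partial edge patch has positive gain on an upward instance. The same holds separately for downward instances.*

*(ii) A neural network with no resistant partial edge patch, provided both runs receive the evidence-free answer $f(x)$ as an extra input.*

*(iii) An edge-resistance-free network of the form (1), if non-monotone piecewise-linear activations are permitted.*

Table 1: **Size needed for a correct resistance-free network on $f_r$.**

| Operations | Patch type | Size |
|---|---|---|
| Nondecreasing activations | Edge | At least $2^{\Omega(n^{1/8})}$ |
| Continuous two-input operations | Partial edge | At least $2^{\Omega(n^{1/8})}$ |
| Two-input Boolean gates | Component | At least $2^{\Omega(n^{1/8})}$ |
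| Boolean gates including majority | Component | Polynomial |
| ReLU | Component | Polynomial |
| Piecewise-linear activations | Edge | Polynomial |

## 5 CONCLUSIONS

A model can answer every input correctly and still be forced, by its size alone, to contain a shared mechanism whose patching produces almost complete evidence following. Whether resistance appears in its components depends on the implementation. A large patching gain therefore does not by itself establish a failure of evidence integration.

These results concern possible implementations and do not identify the cause of resistance in any pretrained model. The forced sets need not be sparse. The lower bounds also require evidence to overwrite the state that the network reads. When evidence is appended to a visible query, a model may recompute its prior answer, and Proposition 4.2(ii) shows that this single bit can remove the obstruction.

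## A PROOFS OF THE STRUCTURAL RESULTS

### A.1 Proof of Theorem 3.2

For any choice of signs, put $u_c=\epsilon_cv_c$ and $\widetilde w_{cj}=\epsilon_cw_{cj}\epsilon_j$. Then

$$u_c=\widetilde\sigma_c\Big(\epsilon_cb_c+\sum_j\widetilde w_{cj}u_j\Big),\qquad \widetilde\sigma_c(t)=\epsilon_c\sigma_c(\epsilon_ct), \tag{7}$$

and $\widetilde\sigma_c$ is nondecreasing.

**Step 1. Balanced networks.** If all $\widetilde w_{cj}\ge0$, every $u_c$ is monotone in the state. On an upward instance, $u_c(x)\le u_c(y)$. By induction in topological order, every patched value of $u_c$ is also at most $u_c(y)$. Hence no edge or component patch has positive gain. Downward instances are symmetric.

**Step 2. Comparing the references.** Use the signs in (3), so that $u_j(\mathbf0)\le u_j(\mathbf1)$. Let $U_c(y)$ and $D_c(y)$ be the values of $u_c$ when $S^-$ is patched to $\mathbf0$ and to $\mathbf1$, respectively.

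We claim that $U_c\ge D_c$, with equality at the inputs. An unpatched edge has $\widetilde w_{cj}\ge0$, so induction gives $\widetilde w_{cj}U_j\ge\widetilde w_{cj}D_j$. A patched edge has $\widetilde w_{cj}<0$, so $\widetilde w_{cj}u_j(\mathbf0)\ge\widetilde w_{cj}u_j(\mathbf1)$. Summing and applying $\widetilde\sigma_c$ proves the claim.

Write $U,D$ for the output values. The two gains are $U-\phi$ and $\phi-D$, which proves (4).

**Step 3. Rigidity.** If neither gain is positive, then $U\le\phi\le D\le U$, so $U=\phi$. Absorbing the constant contributions of $S^-$ into the biases gives a balanced network computing $U$, with the original activations. □

### A.2 Proof of Theorem 3.3

Put $R=\phi(\mathbf1)-\phi(\mathbf0)$ and $\psi=\phi-\phi(\mathbf0)$, so $0\le\psi\le R$. Write $|z|=\sum_i z_i$.

**Step 1. A balanced network on each slice.** Fix $t\in\{0,\dots,n\}$. We construct signals $v_c^+,v_c^-$ that equal $v_c,-v_c$ whenever $|z|=t$. At input $i$, use the affine forms

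$$v_i^+=z_i,\qquad v_i^-=\sum_{j\ne i}z_j-t.$$

Write $w=w^+-w^-$ with $w^\pm\ge0$. For a hidden unit, define

$$p_c^\pm=\pm b_c+\sum_j\big(w_{cj}^+v_j^\pm+w_{cj}^-v_j^\mp\big),$$

$$v_c^+=\operatorname{ReLU}(p_c^+),\qquad v_c^-=-\operatorname{ReLU}(-p_c^-).$$

The required equalities follow by induction. This uses $2h$ ReLU units. The network is balanced when the first unit of each pair has sign $+1$ and the second has sign $-1$.

At the output, set $g_t=p_{\rm out}^+-\phi(\mathbf0)$. Then $g_t$ is monotone and equals $\psi$ on the slice $|z|=t$.

**Step 2. Combining the slices.** Let

$$H_t(z)=\operatorname{clip}_{[0,R]}\big(g_t(z)+R(|z|-t)\big).$$

The identity $\operatorname{clip}_{[0,R]}(a)=R-\operatorname{ReLU}(R-\operatorname{ReLU}(a))$ implements this with two more units and preserves balance.

If $|z|>t$, then $z$ dominates a point of the slice, so $g_t(z)\ge0$ and $H_t(z)=R$. If $|z|<t$, then $z$ is dominated by such a point, so $g_t(z)\le R$ and $H_t(z)=0$. On the slice, $H_t=\psi$. Consequently,

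$$\phi(z)=\phi(\mathbf0)+\sum_{t=0}^nH_t(z)-R\sum_i z_i. \tag{8}$$

Use (8) as the output unit, reading the last sum directly from the inputs. The unit and layer counts follow.

**Step 3. Component patches.** On an upward instance, the patched input nodes hold a state $z$ with $x\le z\le y$. The patch of the hidden units acts on the balanced network $\sum_tH_t$ for the upward instance $(x,z)$. By Appendix A.1, it cannot increase that sum. The last term of (8) equals $-R|z|$, so the margin is at most $\phi(z)\le\phi(y)$. Patching the output gives $\phi(x)\le\phi(y)$. Downward instances are symmetric.

**Step 4. Attribution.** Every path from a hidden unit $c$ to the output lies in the balanced part. Thus $\epsilon_c\,\partial\phi/\partial v_c\ge0$, while $\epsilon_cv_c$ is monotone. Every term of (5) is nonnegative. On decreasing chains both factors change sign. This proves (i).

**Step 5. One counting unit.** Route the last sum in (8) through a unit $\operatorname{ReLU}(\sum_i z_i)$. Step 3 still applies to every patch omitting this unit. Patching it alone gives the margin

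$$\phi(y)+R(|y|-|x|).$$

For $x\ne y$, this is at least $\phi(\mathbf1)$ on upward instances and at most $\phi(\mathbf0)$ on downward instances. This proves (ii). □

### A.3 Proof of Theorem 3.4

**Step 1. Bases without a zigzag.** Take any circuit for $f$ and patch $S^0$. The result is the same for references $\mathbf0$ and $\mathbf1$; call its output $U$. Relabel each remaining gate, negating its value if necessary, so that its original values on $\mathbf0,\mathbf1$ are $0,1$. Inputs and output need no relabeling.

As a function of its unpatched arguments, each remaining gate sends the all-zero vector to $0$ and the all-one vector to $1$. If it were not monotone, it would have values $1,0$ at some $a\le a'$. An increasing path through $\mathbf0,a,a',\mathbf1$ would then exhibit $0,1,0,1$. Negating arguments and fixing arguments cannot create a zigzag. Neither can negating the output, since paths can be reversed. Hence every remaining gate is monotone.

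Each such gate has a constant-size AND/OR circuit, so $U$ has a monotone circuit of proportional size. If the original circuit is component-resistance-free, the two references give $U\le f$ and $U\ge f$. Conversely, AND/OR circuits are resistance-free by the induction in Appendix A.1, Step 1. This proves (i).

**Step 2. Two ingredients.** Suppose a basis function is zigzag. The coordinates flipped between its four witnessing points form three disjoint sets. Feed suitably negated copies of $\alpha,\xi,\beta$ into these sets, in order, and fix the other coordinates. This gives one gate $Z$ with

$$Z(\alpha,\xi,\beta)=\alpha-\xi+\beta\quad\text{whenever }\alpha\ge\xi\ge\beta. \tag{9}$$

Pushing negations to the inputs and eliminating constants gives an AND/OR circuit $M$ of size $O(s)$ with $M(z,\bar z)=f(z)$, where $\bar z=\mathbf1-z$. It has the following property:

> **(∗)** If all inputs of a copy of $M$ are $0$ in the reference run, then so are all its gates, and patching inside that copy can only lower its output. If all are $1$, patching can only raise its output.

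**Step 3. Construction.** Compute $F=f(z)$ with the given circuit. Using separate copies of $M$ and coordinatewise operations, compute

$$P=M(z\wedge F,\bar z\wedge F),\qquad Q=M(z\vee F,\bar z\vee F),$$

$$\alpha=P\vee Q,\qquad\beta=P\wedge Q,$$

$$\xi_i=\beta\vee(\alpha\wedge z_i),\qquad\eta_i=Z(\alpha,\xi_i,\beta).$$

The output is $M(\xi,\eta)$, and the size is $O(s+n)$. In an unpatched run, all of $P,Q,\alpha,\beta,\xi_i,\eta_i$ equal $f(z)$. So does the output.

**Step 4. Upward instances.** Positive gain is possible only if $f(y)=0$, and then $f(x)=0$. Let $z\le y$ be the patched input state.

The inputs of the copy computing $P$ have reference value $0$. Whatever happens to $F$, their patched values are at most $(z,\bar z)$. By (∗), $P\le f(z)=0$, and therefore $\beta=0$.

The gates $\alpha\wedge z_i$, $\xi_i$, and $\eta_i$ also have reference value $0$. Thus $\xi_i\le\min(\alpha,y_i)$, and (9) gives $\eta_i\le1-\xi_i$. By (∗), the output is at most

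$$M(\xi,\bar\xi)=f(\xi)\le f(y)=0.$$

**Step 5. Downward instances.** We may assume $f(y)=f(x)=1$. The patched input satisfies $z\ge y$. The inputs of the copy computing $Q$ have reference value $1$ and patched values at least $(z,\bar z)$. Hence $Q=1$ and $\alpha=1$.

The gate $\alpha\wedge z_i$ holds either $z_i$ or its reference value $x_i$, and both are at least $y_i$. Since $\xi_i$ and $\eta_i$ have reference value $1$, we obtain $\xi_i\ge\max(\beta,y_i)$ and, by (9), $\eta_i\ge1-\xi_i$. By (∗), the output is at least $f(\xi)\ge f(y)=1$. □

## B PROOFS OF THE BENCHMARK RESULTS

### B.1 A Distributional Bound for Monotone Real Circuits

A *monotone real circuit* has real-valued gates with at most two arguments, each gate nondecreasing in every argument.

**Lemma B.1.** *If such a circuit has at most $2^r/(2r)$ gates and output $U$, then*

$$\Pr[U(X)>0]\le1/r\qquad\text{or}\qquad\Pr[U(Y)\le0]\le1/r.$$

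*Proof.* Identify a $k$-set $K$ and a coloring $\chi$ with their graphs. Starting from all $k$-sets and all colorings, we process the gates in topological order and delete some objects at each gate. Define *fences* at a node $g$ as follows.

- A fence for $K$ is a set $V\subseteq K$ such that every surviving $\chi$ with $g(\chi)<g(K)$ repeats a color on $V$.
- A fence for $\chi$ is a set $E$ of monochromatic pairs such that every surviving $K$ with $g(K)>g(\chi)$ contains two distinct vertices connected in the graph $E$.

Deletions preserve fences. We arrange that every survivor has a fence of size at most $r$ at every processed node.

**Step 1. Initial fences.** At the input $\{u,v\}$, use the fence $\{u,v\}$ for $K$ if $K$ contains both vertices. Use this single pair for $\chi$ if it is monochromatic. Otherwise use the empty fence.

At a gate $g$, the inequality $g(\chi)<g(K)$ implies the same inequality at some predecessor. Unions of predecessor fences therefore give fences $V_K,E_\chi$ of size at most $2r$. Fix these, and call a survivor *bad* if it has no fence of size at most $r$ at $g$.

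**Step 2. Bad cliques.** Build a tree of depth at most $r$, labeled by vertex sets, with root $\varnothing$. At label $V$, choose a surviving coloring $\chi$ that is injective on $V$ and has the least value of $g$ among such colorings. If none exists, stop. The children are $V\cup\{u\}$, where $u\notin V$ is an endpoint of a pair in $E_\chi$. There are at most $4r$ children.

Suppose a bad $K$ contains a label $V$ of depth less than $r$. Since $V$ is not a fence for $K$, the chosen coloring exists and satisfies $g(\chi)<g(K)$. Hence $K$ contains two vertices connected in $E_\chi$. They have the same color, so they cannot both lie in $V$. Thus $K$ contains a child label.

Every bad $K$ therefore contains one of at most $(4r)^r$ sets of size $r$. Under the original uniform distribution, bad cliques have probability at most

$$(4r)^r(k/m)^r=2^{-r}.$$

**Step 3. Bad colorings.** Build a tree of depth at most $r$, labeled by forests, with empty root. At label $E$, consider the surviving $k$-sets that contain no two vertices connected in $E$. Choose one, $K$, with the greatest value of $g$, and stop if none exists. Each child adds one pair from $V_K$ to $E$. The children are forests, and there are at most $2r^2$ of them.

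Suppose a bad $\chi$ makes every pair of a label $E$ of depth less than $r$ monochromatic. Since $E$ is not a fence for $\chi$, the chosen $K$ exists and satisfies $g(K)>g(\chi)$. Hence $\chi$ repeats a color on $V_K$, so it makes every pair of some child monochromatic.

For a forest with $r$ edges, this event has probability $(k-1)^{-r}$. Bad colorings therefore have probability at most $(2r^2/r^3)^r\le2^{-r}$. Delete all bad objects of both kinds and proceed to the next gate.

**Step 4. The output.** The total deleted probability on each side is at most $1/(2r)$. If no surviving $K$ has $U(K)>0$, the first alternative holds. Otherwise, take such a $K$ and its output fence $V$, with $|V|\le r$. Every surviving $\chi$ with $U(\chi)\le0$ repeats a color on $V$. Thus

$$\Pr[U(Y)\le0]\le\frac1{2r}+\frac{\binom r2}{r^3}\le\frac1r.\qquad\square$$

### B.2 Proof of Theorem 4.1

**Step 1. Reduction.** It suffices to find patched margins $U(y)$ for reference $\mathbf0$ and $D(y)$ for reference $\mathbf1$ such that $D\le U$ and Lemma B.1 applies to $U$. The first alternative of the lemma gives $\Pr[D(X)\le0]\ge1-1/r$, the claim for the downward benchmark. The second gives $\Pr[U(Y)>0]\ge1-1/r$, the claim for the upward benchmark. Correctness ensures $\phi(\mathbf0)\le0<\phi(\mathbf1)$.

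**Step 2. Fixed patches.** For (i), take $U,D$ from Appendix A.1. In the coordinates (7), a unit with $d$ unpatched incoming edges needs at most $d$ monotone real gates, obtained by accumulating its weighted sum. Constants are absorbed into the gates that read them.

For (ii), take $U=D$ from Appendix A.3, Step 1, and choose $\gamma$ to absorb the constant overhead.

**Step 3. Continuous operations.** For (iii), negate node values where necessary so that $a_c:=v_c(\mathbf0)\le b_c:=v_c(\mathbf1)$. Inputs and output are unchanged. Let $g_c$ be the operation at $c$ in these coordinates. Set $U_i=D_i=y_i$ at the inputs, and define

$$U_c=\max_{t\in\prod_j[a_j,U_j]}g_c(t),\qquad D_c=\min_{t\in\prod_j[D_j,b_j]}g_c(t), \tag{10}$$

where the products range over incoming edges.

We claim that $a_c\le U_c$, $D_c\le b_c$, and $D_c\le U_c$. These inequalities hold at the inputs. If they hold at the predecessors, the first box contains $(a_j)_j$ and the second contains $(b_j)_j$, which gives the first two inequalities. Both boxes contain $(\max(a_j,D_j))_j$, which gives the third.

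The extrema are attained by continuity. Choosing an extremal point at each node in topological order realizes $U$ and $D$ by partial edge patches with references $\mathbf0$ and $\mathbf1$.

Finally, $U_c$ is nondecreasing in each $U_j$, because increasing $U_j$ enlarges the box. Replacing $U_j$ by $\max(a_j,U_j)$ extends this operation to all real arguments. Thus $U$ has a monotone real circuit on the original graph, and Step 1 applies. □

**Application to Transformers.** Each slot embedding is affine in its input bit, and rotary phases are constants. Under partial patches, all scalars remain in compact intervals, by induction. Softmax denominators remain bounded away from zero because they sum positive values. So do RMSNorm denominators, when the stabilizing constant is positive and squares are computed by unary operations. Division and square root can therefore be extended continuously outside the ranges that occur.

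### B.3 Proof of Proposition 4.2

Let $\kappa(t)=\min(1,\max(0,t))$. Implement AND and OR by $\kappa(a+b-1)$ and $\kappa(a+b)$, and negation by $\kappa(1-a)$. The first two are nondecreasing, so property (∗) of $M$ also holds for partial edge patches.

**Step 1. One direction.** Compute $F=f(z)$ with these units, and then

$$t_i=\kappa(z_i+F-1),\qquad u_i=\kappa\Big(t_i+\frac{1-F}{2}\Big),$$

$$P=M\big(\kappa(2u-1),\kappa(1-2u)\big).$$

Without patching, $F=0$ gives $u_i=1/2$ and $P=0$, while $F=1$ gives $u=z$ and $P=1$.

Since $P\le1$ under every patch, it suffices to consider upward instances with $f(y)=0$. The reference values are then $t_i=0$ and $u_i=1/2$, and all reference inputs of $M$ are $0$.

If $y_i=0$, every edge from input $i$ carries $0$. Hence $t_i=0$ and $u_i\le1/2$ under every patch. The vector $\xi_i=\mathbb 1[u_i>1/2]$ therefore satisfies $\xi\le y$. Each edge from $u_i$ carries a value between $u_i$ and $1/2$, so the inputs of $M$ are at most $(\xi,\bar\xi)$. By (∗), $P\le f(\xi)=0$.

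For downward instances, apply this construction to $1-f(\mathbf1-z)$ and complement its inputs and output. Call the result $Q$. It computes $f$, and it remains $1$ under every patch on a downward instance with $f(y)=1$. This proves (i).

**Step 2. Remembering the prior answer.** Given $d=f(x)$, output

$$\kappa(P-d)+\kappa(Q+d-1).$$

If $d=0$, the second term vanishes under every patch, and the output lies in $[0,1]$. Upward instances are covered by Step 1. On downward instances $f(y)=0$, so the margin cannot decrease. The case $d=1$ is symmetric. This proves (ii).

**Step 3. Non-monotone activations.** Under full edge patches, $u_i\in\{0,1/2,1\}$, so $P$ is Boolean, and likewise $Q$. Encode the symbols $0,1,\bot,\top$ as $0,1,2,3$. Any function of three such symbols is a continuous piecewise-linear function of $a+4b+16c$, and is therefore a single permitted unit.

For each input, add a unit $\zeta_i$ that reads $P,Q,z_i$. It outputs $\bot$ if $P=Q=0$, outputs $\top$ if $P=Q=1$, and otherwise outputs $z_i$.

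Feed $\zeta$ into an AND/OR/NOT circuit for $f$. Extend each gate to return $\bot$ if any argument is $\bot$, otherwise $\top$ if any argument is $\top$, and otherwise its Boolean value. Finally, map $\bot,0$ to $0$ and $\top,1$ to $1$. The unpatched network computes $f$.

Consider an upward instance with $f(y)=0$. Every edge from $P$ carries $0$, and every reference symbol in the new circuit is $\bot$. Hence $\top$ never occurs. If the final symbol is $\bot$, the output is $0$.

Otherwise, no edge on a path from any $\zeta_i$ to the last gate was patched, and every $\zeta_i$ on such a path passed on the input bit it read. The final symbol is then $f(z')$, where $z'_i\le y_i$ is the bit read by $\zeta_i$. The output is again $0$.

Downward instances with $f(y)=1$ are symmetric. On all remaining instances, a Boolean output cannot have positive gain. This proves (iii). □
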